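# The Critical Cohort Size for Private Selection in Federated Learning with Client Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private federated learning systems such as GDPFed draw a new cohort of clients in every round, reveal its secure sum to a curious server, and keep the largest coordinates of that sum. Sampling is usually credited with privacy amplification, which is unavailable against the server that draws the sample. We ask whether resampling has any advantage over a fixed partition of the clients against this server. We show that the advantage can be exponential. The task is to find, within error $\alpha$, the largest of the $d$ coordinates of the mean update, using clients that keep no secrets between rounds. We propose VetoFed, which uses only modular sums over cohorts of size $O(\log d/(\alpha\epsilon))$, supports heterogeneous budgets, and nearly matches the number of clients needed by a trusted server. For small constant $\alpha$ it needs $O(\log^2 d)$ clients, whereas fixed cohorts of the same size need $d^{0.99}$. We also prove a lower bound for arbitrary adaptive, overlapping cohorts. For $\epsilon=1$, $\delta=1/d$ and polylogarithmically many clients, the critical cohort size is $\log d/\alpha^2$ without resampling and, up to a factor $(\log\log d)^2$, $\log d/\alpha$ with it.

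## I. Introduction

Federated Learning (FL) [1] trains a model on data that remain on the clients' devices. Only a small *cohort* of clients takes part in each round. When the server is not trusted, the cohort randomizes its updates and combines them by secure aggregation [2], so that what the server receives satisfies client-level differential privacy (DP) [3].

Xu, Hu and Kotevska [4] study this setting for clients with different privacy budgets. In their methods, GDPFed and GDPFed$^+$, an honest-but-curious server samples from each privacy group, subject to a fixed number of participants per round. GDPFed$^+$ optimizes the sampling ratios and applies a Top-$k$ sparsifier to each group's noisy sum. Their analysis credits sampling with privacy amplification.

However, amplification requires a secret sample [5], and here the adversary draws the sample itself. For Gaussian sums, the server could split the clients into cohorts once and visit them in turn. A client's guarantee against the server would still be determined by its number of appearances. This suggests the following question.

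> *If the server knows every cohort, can resampled cohorts do anything that fixed cohorts of the same size cannot?*

In this work, we answer the question for the task behind the Top-$k$ step, namely locating a largest coordinate of the mean update. A trusted server can do this with a number of clients logarithmic in the dimension $d$ [6]. Without aggregation, the number is about linear in $d$ [7]. We determine the cohort size at which polylogarithmically many clients begin to suffice, and find that it depends on whether cohorts are resampled. Our contributions are as follows.

- We propose VetoFed, a selection protocol for heterogeneous budgets that uses only secure modular sums. At constant $\epsilon$ its cohorts have size $O(\log d/\alpha)$. For small $\alpha$, such a cohort could not solve the problem alone even without privacy.
- We show that fixed cohorts of size $o(\log d/\alpha^2)$ require $d^{1-o(1)}$ clients. Resampling therefore reduces the number of clients exponentially.
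- We prove that the cohort size of VetoFed is nearly optimal. The bound allows any sampling rule, any computation within a cohort, and any number of rounds. To our knowledge, it is the first lower bound in terms of cohort size for private selection with overlapping cohorts.

Section II defines the model, and Section III discusses earlier work. Section IV presents and analyzes VetoFed. Section V gives the lower bounds and the critical cohort sizes, and Section VI concludes. The proofs of the theorems are in the appendices.

## II. System Settings and Preliminary

### A. Attack Model

The adversary is an honest-but-curious server. It knows its own coins, the members of every cohort and every aggregate. It may also know the data of all clients except the target.

Clients are *stateless*, as is customary in cross-device FL [8]. They keep their data between rounds, but keep no secret randomness. Without this restriction, they could run one secure computation across many rounds, and the cohort size would be irrelevant.

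### B. Cohort Protocols

There are $n$ clients, and client $i$ holds $x_i\in[-1,1]^d$. Logarithms are natural unless a base is shown.

**Definition 1 (Cohort Protocol).** An *$r$-cohort protocol* runs for finitely many rounds $T$. The server first draws coins $Y_0$. In round $t$, it chooses a cohort $S_t\subseteq[n]$ with $|S_t|\le r$ as a function of $Y_{<t}=(Y_0,\dots,Y_{t-1})$. It then receives
$$Y_t\sim K_t(\,\cdot\mid Y_{<t},x_{S_t}),$$
where $K_t$ is an arbitrary Markov kernel on standard Borel spaces. The output is a function of the *view* $V=(Y_0,\dots,Y_T)$.

The protocol has *fixed cohorts* if $Y_0$ determines a partition of $[n]$ into parts of size at most $r$, and every $S_t$ lies in one part.

A secure sum of randomized updates is one such kernel, so GDPFed and GDPFed$^+$ are cohort protocols.

### C. Differential Privacy and Selection

Let $P_x$ denote the law of the view on input $x=(x_1,\dots,x_n)$.

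**Definition 2 (Client-level DP).** A protocol is *$(\epsilon,\delta)$-DP for client $i$* if $P_x(E)\le e^{\epsilon}P_{x'}(E)+\delta$ for every event $E$ and all $x,x'$ that differ only in client $i$. It is *$(\epsilon,\delta)$-DP* if this holds for every client.

The requirement applies to the whole view. It need not follow from composing per-round guarantees.

**Problem 1 (Top-1 Selection).** The vectors $x_i$ are drawn independently from an unknown distribution on $[-1,1]^d$ with mean $\mu$. The server must output $J$ with $\mu_J\ge\max_j\mu_j-\alpha$. A protocol is *$\alpha$-accurate* if it succeeds with probability at least $3/4$ for every distribution.

Appending the negated coordinates gives selection by magnitude. Our lower bounds use only sign vectors, so after rescaling they also apply to $\ell_2$-clipped updates.

## III. Related Work

### A. Private Selection

With a trusted server, the exponential mechanism [6] solves Problem 1 using $O(\log d/\alpha^2+\log d/(\alpha\epsilon))$ clients. Polynomially many clients in $d$ are necessary in the local model [7] and in the robust shuffle model [9]. Asi et al. [10] study selection through federated interfaces and prove a lower bound for Gaussian aggregation. Damgård et al. [11] obtain accurate selection using several servers. Our question concerns a different resource, the number of clients that may be aggregated at once.

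VetoFed has several known ingredients. Testing random candidates until one is accepted appears in [12], [13], and the leakage of the resulting stopping time is studied in [14]. Charging failed tests to their success probabilities goes back to Gupta et al. [15] and is developed by Cohen and Lyu [16]. Encoding a veto as a random group element is standard [17]. The new step is to redraw the *cohort* together with the candidate, which averages out the statistical error of individual cohorts.

### B. Fixed and Overlapping Groups

Fixed cohorts correspond to silos with record-level privacy. Lowy and Razaviyayn [18] prove lower bounds in that model, and Cai and Li [19] treat estimation under arbitrary interaction. Feldman and Ghazi [20] apply private randomizers to tuples of samples and relate them to statistical queries on tuples. Joseph, Mao and Roth [21] separate full from sequential interaction in the local model. In our separation, both sides allow full interaction.

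Our hard distributions are Shamir's hide-and-seek instances [22]. Our bound for fixed cohorts adapts the method of Braverman et al. [23], which rests on an inequality of Jayram [24] and was applied to privacy by Duchi and Rogers [25].

That method needs the likelihood to factor over disjoint parts, which fails when cohorts overlap. Overlapping cohorts resemble the bounded collusion protocols of Kumar, Meka and Sahai [26], which restrict communication rather than privacy loss. We handle them by combining a random restriction with a polynomial approximation of the likelihood ratio.

## IV. Private Selection with Resampled Cohorts

### A. VetoFed

Arrange $n=rs$ clients in groups $\mathcal G_1,\dots,\mathcal G_r$ of size $s$, for example in order of their budgets. Let $\epsilon_b\in(0,1]$ be at most the smallest budget in $\mathcal G_b$. Each cohort contains one client from every group.

For an accuracy $\alpha\in(0,1]$ and a failure probability $\beta\in(0,1)$, put
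$$L=\log\frac{6d}{\beta},\qquad \eta_b=\frac{2L}{\alpha}\cdot\frac{\epsilon_b}{\sum_c\epsilon_c},\qquad T=\big\lceil sLe^{5L/\alpha}\big\rceil,\qquad Q=\lceil 3T/\beta\rceil .$$
We assume throughout this section that
$$\sum_{b=1}^r\epsilon_b\ \ge\ \frac{16L}{\alpha},\tag{1}$$
so that $\eta_b\le\epsilon_b/8$.

**Algorithm 1: VetoFed**

For $t=1,\dots,T$:

1. The server draws a uniform coordinate $J_t$ and, independently, one uniform client from each group.
2. The client $i$ drawn from $\mathcal G_b$ *accepts* with probability $(1+\eta_bx_{i,J_t})/(1+\eta_b)$. For $b=1$, this probability is further multiplied by $1/s$.
3. A client that accepts submits $0$. Any other client *vetoes* by submitting a uniform element of $\mathbb Z_Q$.
4. The server learns the sum modulo $Q$ by secure aggregation. If the sum is $0$, it outputs $J_t$ and stops.

If no sum is $0$, the server outputs coordinate $1$.

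### B. Privacy Analysis of VetoFed

A client may take part in a very large number of rounds, so composing per-round guarantees is too lossy. We analyze the stopping rule directly.

**Theorem 1 (Per-Group Privacy of VetoFed).** *Let $\delta\in(0,1)$. If (1) holds and $s\ge6\log(2/\delta)$, then VetoFed is $(\epsilon_b,\delta)$-DP for every client in $\mathcal G_b$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The guarantee holds although the server knows every cohort. It does not cover clients who disclose their submitted residues to the server, a form of collusion allowed in [4]. Suppose instead that each cohort generates the stopping bit by a general secure computation that hides its coins. Colluding clients then see only the view and their own data, and the guarantee covers every honest-but-curious coalition.

### C. Utility Analysis of VetoFed

**Theorem 2 (Accuracy of VetoFed).** *If (1) holds and*
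$$s\ \ge\ \frac{108L}{\alpha^2}\cdot\frac{\sum_b\epsilon_b^2}{(\sum_b\epsilon_b)^2},\tag{2}$$
*then VetoFed solves Problem 1 with probability at least $1-\beta$.*

*Proof.* See Appendix B. ∎

For a common budget $\epsilon\le1$ and $\beta=1/4$, Theorems 1 and 2 give an $\alpha$-accurate $(\epsilon,\delta)$-DP protocol with
$$r=\Big\lceil\frac{16\log(24d)}{\alpha\epsilon}\Big\rceil,\qquad n=O\Big(\frac{\log d}{\alpha^2}+\frac{\log d\,\log(2/\delta)}{\alpha\epsilon}\Big).\tag{3}$$
This is the number of clients used by a trusted server, apart from the factor $\log(2/\delta)$ in the second term.

**Remark 2.** A single cohort gives coordinate $j$ the weight $\prod_i(1+\eta x_{ij})$. In the logarithm of this weight, the signal is about $r\eta\alpha$, and the largest fluctuation among the $d$ coordinates is about $\eta\sqrt{r\log d}$. Normalizing the weights within one cohort therefore requires $r\gtrsim\log d/\alpha^2$.

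VetoFed averages the weights over all $s^r$ cohorts *before* normalizing them. The fluctuations are then those of the whole population, and the cohort need only satisfy $r\eta\alpha\gtrsim\log d$.

**Remark 3.** To select $k$ coordinates, run VetoFed $k$ times on disjoint sets of clients with failure probability $\beta/k$, removing each selected coordinate. The cohort size depends on $k$ only through $\log k$.

## V. Lower Bounds and the Critical Cohort Size

In this section, $d\ge3$, $n\ge2$, $0<\alpha\le1/2$ and $0<\delta<1$. The letters $c$ and $C$ denote positive absolute constants. The bounds are stated for $\epsilon=1$, so they cover all heterogeneous budgets that are at most $1$.

### A. Fixed Cohorts

**Theorem 3 (Lower Bound for Fixed Cohorts).** *Let $r\alpha^2\le\gamma\log d$ with $0<\gamma\le1/8$. Every $\alpha$-accurate, $(1,\delta)$-DP $r$-cohort protocol with fixed cohorts satisfies*
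$$n\ \ge\ c\,\min\Big\{\frac1\delta,\ \frac{d^{\,1-6\sqrt\gamma}}{\log d}\Big\}.$$

*Proof.* See Appendices C and D. ∎

**Remark 4.** The partition may be random, and each part may be queried adaptively and arbitrarily often. The advantage of VetoFed therefore depends on the overlap between its cohorts.

### B. Resampled Cohorts

Remark 2 leaves open whether another protocol could work with much smaller cohorts, perhaps by passing information along their overlaps. The next theorem rules this out.

**Theorem 4 (Lower Bound for Arbitrary Cohorts).** *Every $\alpha$-accurate, $(1,\delta)$-DP $r$-cohort protocol satisfies*
$$\log\min\{d,1/\delta\}\ \le\ C\,(r\alpha+\log n)\log^2n .$$

*Proof.* See Appendices C and E. ∎

**Remark 5.** The proof places the signal in a hidden random set of about $2\alpha n$ clients and reveals the data of all other clients. Rounds containing more than $O(r\alpha+\log n)$ hidden clients contribute little privacy loss. Once they are set aside, each client's log-likelihood ratio is a sum of functions of a few hidden clients.

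Privacy keeps this sum bounded, so its exponential is close to a short Taylor polynomial. Each monomial involves too few hidden clients to identify the special coordinate.

### C. Critical Cohort Sizes

**Corollary 1 (The Value of Resampling).** *Let $\epsilon=1$, $\delta=1/d$ and $d\to\infty$.*

*(i) For every $\zeta\in(0,1)$ there are a constant $\alpha>0$ and a cohort size $r=O(\log d)$ with the following property. Resampled cohorts solve Problem 1 with $O(\log^2d)$ clients and $\mathrm{poly}(d)$ rounds. Fixed cohorts need at least $d^{1-\zeta}$ clients, however many rounds they use.*

*(ii) Let $\alpha=(\log d)^{-u}$ and $r=\lceil(\log d)^v\rceil$ for constants $u,v>0$. The least number of clients that solves Problem 1 is as follows.*

| Cohort exponent | Fixed cohorts | Resampled cohorts |
|---|---|---|
| $v<1+u$ | at least $d^{1-o(1)}$ | at least $\exp\big((\log d)^{\Omega(1)}\big)$ |
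| $1+u<v<1+2u$ | at least $d^{1-o(1)}$ | $(\log d)^{O(1)}$ |
| $v>1+2u$ | $(\log d)^{O(1)}$ | $(\log d)^{O(1)}$ |

*Proof.* For (i), choose $\alpha$ with $6\sqrt{17\alpha}<\zeta$ and use (3). For large $d$, Theorem 3 applies with $\gamma=17\alpha$.

For (ii), if $v>1+u$, then (3) gives the upper bound for resampled cohorts. If $v>1+2u$, a single cohort can run the exponential mechanism. If $v<1+2u$, Theorem 3 applies with $\gamma\to0$. If $v<1+u$, Theorem 4 gives
$$\log n\ge c\min\big\{(\log d)^{(1+u-v)/2},\,(\log d)^{1/3}\big\}.\qquad∎$$

**Remark 6.** More precisely, when $n=(\log d)^{O(1)}$ and $\delta=1/d$, Theorem 4 forces
$$r=\Omega\Big(\frac{\log d}{\alpha(\log\log d)^2}\Big).$$
At $\epsilon=1$, the cohort size of VetoFed is thus optimal up to a factor $O((\log\log d)^2)$.

## VI. Conclusion

We asked whether client resampling helps against the server that draws the sample. For selection it lowers the critical cohort size from $\log d/\alpha^2$ to about $\log d/\alpha$, and between these sizes it saves exponentially many clients. No stateless protocol lowers the threshold much further.

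These results are information-theoretic. VetoFed uses about $d^{5/\alpha}$ rounds and is not proposed for deployment. We have not determined the number of rounds needed or the optimal dependence on small $\epsilon$. Theorem 4 loses a factor $\log^2n$, and it approaches the upper bound only when $\delta$ is polynomially small in $d$.

## Appendix A. Proof of Theorem 1

Fix inputs $x,x'$ that differ in a client $i\in\mathcal G_b$. Put
$$\xi=\frac{1+\eta_b}{1-\eta_b}-1\le\frac{2\epsilon_b}{7}.$$
Call $c=(J,S)$ a *challenge*, and let $\pi(c)$ be the probability under $x$ that all members of $S$ accept coordinate $J$. A single veto makes the sum uniform. Hence the sum is $0$ with probability
$$p(c)=\frac1Q+\Big(1-\frac1Q\Big)\pi(c)\le\frac2s\le\frac12,$$
and is otherwise uniform on the nonzero residues.

Define $p'(c)$ in the same way for $x'$. If $i\notin S$, then $p=p'$. In all cases, $p/p'$ and $p'/p$ are at most $1+\xi$.

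The challenges are independent of the data. A round with sum $0$ contributes at most $\xi$ to the privacy loss $\log(P_x(V)/P_{x'}(V))$, and there is at most one such round. A round with a nonzero sum contributes
$$\log\frac{1-p(c)}{1-p'(c)}\le\frac{p'(c)-p(c)}{1-p'(c)}\le2\xi\,p(c)\mathbf 1\{i\in S\}.$$
The loss is therefore at most $\xi+2\xi X$, where $X$ is the sum of $p(c_t)\mathbf 1\{i\in S_t\}$ over the executed rounds with nonzero sum. Since $3\xi\le\epsilon_b$, it suffices to show that $P_x(X>1)\le\delta$.

Let $\bar p=\mathbb E_c\,p(c)$. Replacing $i$ by another member of $\mathcal G_b$ changes $p(c)$ by a factor at most $1+\xi\le9/7$. Thus
$$\mathbb E_c\big[p(c)\mathbf 1\{i\in S\}\big]\le\frac{9\bar p}{7s}.$$
Take $\lambda=s/6$, so that $\lambda p\le1/3$. Using $e^y\le1+2y$ on $[0,1]$, we get
$$\phi:=\mathbb E_c\big[(1-p)e^{\lambda p\mathbf 1\{i\in S\}}\big]\le1-\bar p+\tfrac37\bar p\le1-\bar p/2 .$$
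Summing over the stopping time gives
$$\mathbb E e^{\lambda X}=\bar p\sum_{t=0}^{T-1}\phi^t+\phi^T\le2(1-\phi^T)+\phi^T\le2 .$$
By Markov's inequality, $P_x(X>1)\le2e^{-s/6}\le\delta$. ∎

## Appendix B. Proof of Theorem 2

The probability that some round has sum $0$ despite a veto is at most $T/Q\le\beta/3$.

We have $\log\frac{1+\eta_b}{1-\eta_b}\le\frac{16}{7}\eta_b$ and $\sum_b\eta_b=2L/\alpha$. So in each round all clients accept with probability at least $e^{-5L/\alpha}/s$. The probability that this never happens in $T$ rounds is at most $e^{-L}\le\beta/6$.

Outside these two events, the output is the coordinate of the first unanimous round. The cohort members are drawn independently from their groups. Given the data, that coordinate therefore equals $j$ with probability proportional to $e^{Z_j}$, where
$$Z_j=\sum_b\log(1+\eta_b\bar x_{bj}),\qquad\bar x_{bj}=\frac1s\sum_{i\in\mathcal G_b}x_{ij}.$$

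Put $\psi(y)=\sum_b\log(1+\eta_by)$ and $\sigma^2=\sum_b\eta_b^2/s$. Condition (2) says that $\sigma^2\le L/27$. By Jensen's inequality, Taylor's theorem and $\operatorname{Var}\bar x_{bj}\le1/s$,
$$0\le\psi(\mu_j)-\mathbb EZ_j\le\sum_b\frac{\eta_b^2}{2s(1-\eta_b)^2}\le\sigma^2 .$$

One client of $\mathcal G_b$ can change $Z_j$ by at most $16\eta_b/(7s)$. The squares of these bounds sum to at most $6\sigma^2$, so McDiarmid's inequality gives
$$\Pr\big(|Z_j-\mathbb EZ_j|>L/3\big)\le2e^{-L^2/(27\sigma^2)}\le2e^{-L}.$$
With probability at least $1-\beta/3$, no coordinate has such a deviation.

In that case, let $j^*$ maximize $\mu_j$, and let $j$ satisfy $\mu_j<\mu_{j^*}-\alpha$. Since $\psi'\ge\frac89\sum_b\eta_b$ on $[-1,1]$,
$$Z_{j^*}-Z_j\ge\frac{16L}{9}-\frac L{27}-\frac{2L}3\ge L .$$
All such coordinates together have probability at most $de^{-L}=\beta/6$. The four failure probabilities sum to at most $\beta$. ∎

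## Appendix C. Common Setup for the Lower Bounds

We use only inputs $x_i\in\{\pm1\}^d$. Let $\bar K_t$ be the average of $K_t$ over these finitely many inputs. Replacing $K_t$ by $(1-\tau)K_t+\tau\bar K_t$ changes the law of the view by at most $T\tau$ in total variation.

For small $\tau>0$, the modified protocol is $(1,2\delta)$-DP and succeeds with probability at least $2/3$. We rename $2\delta$ as $\delta$, which affects only the constants. Each kernel now has a positive density $p_t(\cdot\mid Y_{<t},x_{S_t})$ with respect to $\bar K_t$.

Put $a=2\alpha$. Let $\mathcal D_0$ be uniform on $\{\pm1\}^d$. For $j\in[d]$, let $\mathcal D_j$ have density $z\mapsto1+az_j$ with respect to $\mathcal D_0$. Write $\Pi_j$ for the law of the view when all clients are drawn from $\mathcal D_j$.

Under $\mathcal D_j$ the only correct output is $j$. Under $\mathcal D_0$ the probabilities of the $d$ outputs sum to one. Hence
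$$\frac1d\sum_{j=1}^d\mathrm{TV}(\Pi_j,\Pi_0)\ge\frac23-\frac1d\ge\frac13 .\tag{4}$$

Below, $z$ is an independent uniform sign vector. We use Bessel's inequality in the form
$$\sum_j\big(\mathbb E_z[z_jf(z)]\big)^2\le\mathbb E_zf(z)^2 .\tag{5}$$

## Appendix D. Proof of Theorem 3

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is at least $\mathrm{TV}(P,P')^2$. We use the following published result.

**Lemma 1 (Cut-and-Paste Inequality [24, Theorem 7], in the form used in [23]).** *Suppose that the distributions $\{P_v\}_{v\in\{0,1\}^G}$ have densities of the form $\prod_{g=1}^Gf_{g,v_g}$ with respect to a common measure. Then, for an absolute constant $C_0$,*
$$\mathrm{Hel}^2(P_{\mathbf 0},P_{\mathbf 1})\le C_0\sum_g\mathrm{Hel}^2(P_{\mathbf 0},P_{e_g}).$$

Let $\mathbb E_0$ denote expectation when all clients are drawn from $\mathcal D_0$. Given $Y_0$, the density of the view factors over the parts of the partition. Apply Lemma 1, with $v_g$ indicating whether part $g$ is drawn from $\mathcal D_j$, and average over $Y_0$. This gives
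$$\mathrm{Hel}^2(\Pi_0,\Pi_j)\le C_0\,\mathbb E_0\sum_g\big(\sqrt{R_{gj}}-1\big)^2,\qquad R_{gj}=\mathbb E_0\Big[\prod_{i\in g}(1+ax_{ij})\Bigm|V\Big].\tag{6}$$
Let $\Lambda_{ij}$ be the product of $1+ax_{i'j}$ over the clients $i'<i$ in the part containing $i$. By telescoping,
$$R_{gj}-1=a\sum_{i\in g}\mathbb E_0[\Lambda_{ij}x_{ij}\mid V].$$

Let $f_i$ be the posterior density of $x_i$ given $(V,x_{-i})$, relative to $\mathcal D_0$. Equivalently, $f_i(z)$ is the density of $P_{(z,x_{-i})}$ with respect to the mixture $\mathbb E_{z'}P_{(z',x_{-i})}$. Define
$$u_{ij}=\mathbb E_z\big[z_j\min\{f_i(z),e\}\big],\qquad\omega_i=\mathbb E_z(f_i(z)-e)_+\in[0,1].$$
Averaging the privacy inequality over $z'$ gives $\mathbb E_0\omega_i\le\delta$. By (5), $\sum_ju_{ij}^2\le e$. Moreover, $|\mathbb E_0[x_{ij}\mid V,x_{-i}]-u_{ij}|\le\omega_i$.

Since $\Lambda_{ij}$ is a function of $(V,x_{-i})$, we can write $R_{gj}-1=A+B$ with
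$$A=a\sum_{i\in g}\mathbb E_0[\Lambda_{ij}u_{ij}\mid V],\qquad|B|\le a\sum_{i\in g}\mathbb E_0[\Lambda_{ij}\omega_i\mid V].$$
Also
$$\big(\sqrt{R_{gj}}-1\big)^2\le\min\{(A+B)^2,|A+B|\}\le4A^2+2|B|.$$
Put $\bar\Lambda_i=\frac1d\sum_j\Lambda_{ij}$. Combining (4), (6) and the Cauchy–Schwarz inequality yields
$$\frac19\le C_0\sum_{i=1}^n\Big(\frac{4ea^2r}{d}\,\mathbb E_0\max_j\Lambda_{ij}^2+2\,\mathbb E_0[\bar\Lambda_i\omega_i]\Big).\tag{7}$$

We have $a^2r\le4\gamma\log d$ and $\mathbb E_0\Lambda_{ij}^{2q}\le e^{2q^2a^2r}$. Taking $q=(8\gamma)^{-1/2}\ge1$ gives
$$\mathbb E_0\max_j\Lambda_{ij}^2\le\big(de^{2q^2a^2r}\big)^{1/q}\le d^{\,1/q+8q\gamma}\le d^{\,6\sqrt\gamma}.$$

Given $Y_0$, the variables $\Lambda_{i1},\dots,\Lambda_{id}$ are independent, with mean $1$ and second moment at most $d^{4\gamma}$. Considering the cases $\bar\Lambda_i\le2$ and $\bar\Lambda_i>2$ shows that $\bar\Lambda_i\omega_i\le2\omega_i+2(\bar\Lambda_i-1)^2$. Hence
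$$\mathbb E_0[\bar\Lambda_i\omega_i]\le2\delta+2d^{4\gamma-1}.$$
Substituting into (7) gives $1\le Cn\,(d^{6\sqrt\gamma-1}\log d+\delta)$. ∎

## Appendix E. Proof of Theorem 4

### A. Privacy Loss on a Subset of Rounds

Fix $x,x'$ that differ in one client, and define
$$\ell_t=\log\frac{p_t(Y_t\mid Y_{<t},x'_{S_t})}{p_t(Y_t\mid Y_{<t},x_{S_t})},\qquad h_t=1-\mathbb E_x\big[e^{\ell_t/2}\mid Y_{<t}\big]\in[0,1).$$
A set of rounds $\mathcal T$ is *predictable* if $Y_{<t}$ determines whether $t\in\mathcal T$. Write $\ell_{\mathcal T}$ and $h_{\mathcal T}$ for the sums over $\mathcal T$, and $\ell$ and $h$ for the sums over all rounds. Thus $e^\ell=dP_{x'}/dP_x$.

The following estimates use standard properties of Hellinger processes [27].

**Lemma 2 (Partial Privacy Losses).** *For a $(1,\delta)$-DP protocol, a predictable set $\mathcal T$, $y>0$ and $\kappa,\theta\in(0,1)$:*

(a) $P_x(|\ell|>2)\le2\delta$.

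(b) $P_x(|\ell_{\mathcal T}|>y)\le4e^{-y}+\delta$.

(c) $P_x(h>y)\le e^{1-y}+2\delta$.

(d) $P_x(|\ell_{\mathcal T}|>\theta,\ h_{\mathcal T}\le\kappa)\le18\kappa/\theta^2$.

*Proof.* Conditioning round by round shows that
$$\mathbb E_xe^{\ell_{\mathcal T}}=1,\qquad\mathbb E_{x'}e^{-\ell_{\mathcal T}}=1,\qquad\mathbb E_x\frac{e^{\ell_{\mathcal T}/2}}{\prod_{t\in\mathcal T}(1-h_t)}=1 .\tag{8}$$

(a) For $E=\{\ell<-2\}$, we have $P_x(E)\le eP_{x'}(E)+\delta\le P_x(E)/e+\delta$. Hence $P_x(E)\le1.6\delta$. By symmetry, $P_x(\ell>2)\le e^{-2}P_{x'}(\ell>2)\le1.6e^{-2}\delta$.

(b) By (8) and Markov's inequality, $P_x(\ell_{\mathcal T}>y)$ and $P_{x'}(\ell_{\mathcal T}<-y)$ are at most $e^{-y}$. Privacy turns the second bound into $P_x(\ell_{\mathcal T}<-y)\le e^{1-y}+\delta$.

(c) The last identity in (8) gives $\mathbb E_xe^{\ell/2+h}\le1$. Thus $P_x(h>y,\ \ell\ge-2)\le e^{1-y}$, and (a) covers the remaining event.

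(d) Let $\mathcal T'$ consist of those $t\in\mathcal T$ for which $h_{\mathcal T\cap[t]}\le\kappa$. This set is predictable, and it equals $\mathcal T$ when $h_{\mathcal T}\le\kappa$. Since $\prod_{t\in\mathcal T'}(1-h_t)\ge1-\kappa$, (8) gives $\mathbb E_xe^{\ell_{\mathcal T'}/2}\ge1-\kappa$. Therefore $\mathbb E_x(e^{\ell_{\mathcal T'}/2}-1)^2\le2\kappa$. Finally, $|\ell_{\mathcal T'}|>\theta$ implies $|e^{\ell_{\mathcal T'}/2}-1|\ge\theta/3$, and Markov's inequality applies. ∎

### B. The Hybrid Argument

By adding idle clients, we may assume $n\ge6$. For an integer $m\ge1$, put
$$w=\lceil22r\alpha\rceil+24m,\qquad N=n^w .$$

Let the *hidden set* $H\subseteq[n]$ contain each client independently with probability $a$. For $0\le i\le n$ and $j\in[d]$, define a law $\mathsf P_{ij}$ of $(H,x,V)$ as follows:

- the clients in $H\cap[i]$ have coordinate $j$ equal to $+1$;
- all other entries of $x$ are independent uniform signs;
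- given $(H,x)$, the view has law $P_x$.

The law $\mathsf P_0=\mathsf P_{0j}$ does not depend on $j$. The view has law $\Pi_0$ under $\mathsf P_0$ and law $\Pi_j$ under $\mathsf P_{nj}$.

Enlarge the view to $W=(H,x_{H^c},V)$. Let $R_{ij}(W)$ be the density of $W$ under $\mathsf P_{ij}$ relative to $\mathsf P_0$, and put
$$D_{ij}=\mathbb E_{\mathsf P_0}\big[\,|R_{ij}-R_{i-1,j}|\ \mathbf 1\{R_{i-1,j}\le2\}\big].$$

**Lemma 3 (One Hybrid Step).** *There is an absolute constant $C_1\ge1$ such that, if $\max\{1/d,\delta\}\le N^{-20m}$, then $\frac1d\sum_jD_{ij}\le C_12^{-m}$ for every $i\in[n]$.*

We first deduce the theorem. Since $R_{0j}=1$,
$$\min\{1,|R_{nj}-1|\}\le\sum_{i=1}^n|R_{ij}-R_{i-1,j}|\ \mathbf 1\{R_{i-1,j}\le2\}.$$
Indeed, either every indicator equals $1$, or the terms up to the first $i$ with $R_{ij}>2$ already sum to more than $1$. It follows that
$$\mathrm{TV}(\Pi_j,\Pi_0)\le\mathbb E_{\mathsf P_0}(1-R_{nj})_+\le\sum_iD_{ij}.$$

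Take $m=\lceil\log_2(4C_1n)\rceil$. If the hypothesis of Lemma 3 held, the average in (4) would be at most $1/4$, a contradiction. Therefore
$$\log\min\{d,1/\delta\}<20mw\log n\le C(r\alpha+\log n)\log^2n,$$
which is Theorem 4.

### C. Proof of Lemma 3

Fix $i$ and $j$. Probabilities and expectations refer to $\mathsf P_{i-1,j}$ together with an independent uniform $z$. Let $x'$ be $x$ with $x_i$ replaced by $z$, and define $\ell_t$ and $h_t$ for this pair. We apply Lemma 2 conditionally on $(H,x,z)$. All implied constants are absolute.

**Step 1: Expressing the hybrid step through the privacy loss.** The density of $\mathsf P_{ij}$ relative to $\mathsf P_{i-1,j}$ is $1+\mathbf 1\{i\in H\}x_{ij}$. Put
$$g(W)=\operatorname{sign}(R_{ij}-R_{i-1,j})\,\mathbf 1\{R_{i-1,j}\le2\}\,\mathbf 1\{i\in H\}.$$
Then $D_{ij}=\mathbb E[g(W)x_{ij}]$.

When $i\in H$, the vector $x_i$ affects $W$ only through $V$. Also, $x_i$ and $z$ are independent uniform vectors given $(H,x_{-i})$. Exchanging them, and then changing measure from $P_{x'}$ to $P_x$, gives
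$$D_{ij}=\mathbb E\big[g(W)\,z_j\,e^{\ell}\big].\tag{9}$$

**Step 2: Rounds with many hidden clients.** Call round $t$ *heavy* if $|S_t\cap H|\ge w$, and *light* otherwise. Given $H$, both sets of rounds are predictable.

Now condition on $(x,z,V)$, which determines every $S_t$ and $h_t$. Given $x$, the pair $(z,V)$ is independent of $H$. So the clients still belong to $H$ independently, each with probability at most $2a$. Each round is therefore heavy with conditional probability at most
$$\binom rw(2a)^w\le\Big(\frac{4er\alpha}{w}\Big)^w\le2^{-w}.$$
Thus $\mathbb E[h_{\rm heavy}\mathbf 1\{h\le w\}]\le w2^{-w}$. By Markov's inequality and Lemma 2(c),
$$\Pr\big(h_{\rm heavy}>2^{-w/2}\big)\le w2^{-w/2}+e^{1-w}+2\delta .$$
Lemma 2(d), with $\kappa=2^{-w/2}$ and $\theta=2^{-w/8}$, then gives
$$\Pr\big(|\ell_{\rm heavy}|>2^{-w/8}\big)=O(2^{-w/4}+\delta)=O(64^{-m}).\tag{10}$$

**Step 3: A polynomial approximation.** For each $B\subseteq[n]$ with $|B|<w$, let $\ell_B$ be the sum of $\ell_t$ over the rounds with $S_t\cap H=B$. There are at most $N$ such sets, and $\ell_{\rm light}=\sum_B\ell_B$. Because clients are stateless, $\ell_B$ is a function of $(W,x_B,z)$. It vanishes unless $B\subseteq H$.

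Put $y_0=10m\log N$. Since $N\ge2^{24m}$, we have $y_0\le N$. Let $\tilde\ell_B$ be $\ell_B$ clipped to $[-y_0,y_0]$, and define
$$\Psi=\sum_{q=0}^m\frac1{q!}\Big(\sum_B\tilde\ell_B\Big)^q .$$
We claim that
$$\mathbb E\,|e^\ell-\Psi|=O(2^{-m}).\tag{11}$$

Let $\mathcal E$ be the event that $|\ell_{\rm light}|\le y_0$ and $|\ell_B|\le y_0$ for all $B$. By Lemma 2(b),
$$\Pr(\mathcal E^c)\le(N+1)(4N^{-10m}+\delta)\le10N^{-9m}.$$
We always have $|\Psi|\le eN^{2m}$. On $\mathcal E$, we also have $|\Psi|\le4^me^{|\ell_{\rm light}|/4}$. Lemma 2(b) gives
$$\mathbb E\big[e^{|\ell_{\rm light}|/2}\mathbf 1_{\mathcal E}\big]\le1+\int_0^{y_0}\tfrac12e^{y/2}(4e^{-y}+\delta)\,dy\le5+\delta N^{5m}\le6 .$$
Together these bounds show that $\mathbb E\Psi^2=O(16^m)$.

Let $F$ be the event that at least one of the conditions $\mathcal E$, $|\ell|\le2$ and $|\ell_{\rm heavy}|\le2^{-w/8}$ fails. By the bound on $\Pr(\mathcal E^c)$, Lemma 2(a) and (10), $\Pr(F)=O(64^{-m})$.

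Outside $F$, $\Psi$ is the degree-$m$ Taylor polynomial of the exponential, evaluated at $\ell_{\rm light}\in[-3,3]$. Hence, outside $F$,
$$|e^\ell-\Psi|\le e^32^{-w/8}+\frac{e^33^{m+1}}{(m+1)!}=O(2^{-m}).$$
On $F$, privacy gives $\mathbb E[e^\ell\mathbf 1_F]\le e\Pr(F)+\delta=O(64^{-m})$. The Cauchy–Schwarz inequality gives $\mathbb E[|\Psi|\mathbf 1_F]=O(4^m8^{-m})$. This proves (11).

**Step 4: Bounding one monomial.** Expand $\Psi$ into monomials $M=\tilde\ell_{B_1}\cdots\tilde\ell_{B_q}$ with $q\le m$. Their coefficients are positive and sum to at most $eN^m$.

Fix a monomial, and put $A=B_1\cup\dots\cup B_q$, so that $|A|\le wm$. Then $M$ is a function of $(W,x_A,z)$ that does not depend on $j$. It is bounded by $N^m$ and vanishes unless $A\subseteq H$. Define
$$c_j(W,x_A)=\mathbb E_z[z_jM],\qquad f(W,x_A)=|c_j(W,x_A)|\,\mathbf 1\{R_{i-1,j}(W)\le2\}.$$
Then $|\mathbb E[g(W)z_jM]|\le\mathbb Ef(W,x_A)$. By (5), for every value of the arguments,
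$$\frac1d\sum_j|c_j|\le\frac{N^m}{\sqrt d}.\tag{12}$$

To use (12), we need a measure that does not depend on $j$. On the event $A\subseteq H$, redraw the data of the clients in $A$ from their law given $H$. Run the protocol on the modified input, obtaining a view $\bar V$, and put $\bar W=(H,x_{H^c},\bar V)$. Applying Definition 2 at most $wm$ times gives
$$\mathbb Ef(W,x_A)\le e^{wm}\,\mathbb Ef(\bar W,x_A)+wm\,e^{wm}\delta N^m,$$
where both integrands are zero unless $A\subseteq H$.

Given $H\supseteq A$, the variables $\bar W$ and $x_A$ are independent. The first has density $R_{i-1,j}$ relative to $\mathsf P_0$, which is at most $2$ wherever $f\ne0$. The second has density at most $2^{|A|}$ relative to the uniform law. Consequently,
$$\mathbb Ef(\bar W,x_A)\le2^{wm+1}\,\mathbb E^*|c_j|,$$
where $\mathbb E^*$ draws $W$ from $\mathsf P_0$ and, independently, draws $x_A$ uniformly.

This last law is the same for every $j$. Using (12) and $(2e)^{wm}\le N^m$, we obtain
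$$\frac1d\sum_j\Big|\mathbb E_{\mathsf P_{i-1,j}}[g(W)z_jM]\Big|\le N^{2m}\Big(\frac2{\sqrt d}+\delta\Big)\le3N^{-8m}.\tag{13}$$

**Step 5: Conclusion.** Replace $e^\ell$ by $\Psi$ in (9), using (11). Then sum (13) over the monomials with their coefficients. This gives
$$\frac1d\sum_jD_{ij}\le O(2^{-m})+3eN^{-7m}=O(2^{-m}).$$
Lemma 3 follows, and with it Theorem 4. ∎
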